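# A Short Proof of the Cut-off Point for Group Testing with Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In combinatorial group testing, exactly $k$ of $n$ objects are essential, and a learner who knows $k$ has to find them. The learner adaptively chooses sets of objects and is told whether each set contains an essential object. Testing objects one by one takes $n-1$ queries. Fischer, Klasner, and Wegener proved that, for queries of at most two objects, this is optimal in the worst case iff $n/3 \le k \le n-1$. We give a short, self-contained proof. It uses an adversary with three rules, and the queries are counted once, at the end of the game. The same count gives the exact worst case number of queries for every $k$, as well as the lower bounds of Fischer, Klasner, and Wegener for larger queries.

**Keywords:** Group testing, Cut-off point, Adversary argument, Query complexity.

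## 1. INTRODUCTION

Group testing goes back to Dorfman (1943), who proposed to pool blood samples so that one negative test clears several persons. Pooling stops paying off when infections are frequent. For independent infections and the average number of tests, Ungar (1960) showed that this happens at the infection probability $\frac12(3-\sqrt5)$.

We consider the worst case version of this question. Among $n \ge 2$ objects there is an unknown set of $k$ *essential* objects, where $k$ is known. A *query* is a set of objects. Its answer is 1 if it contains an essential object, and 0 if not. A deterministic learner asks queries adaptively and may stop when only one $k$-set is consistent with the answers. Since the last object never has to be tested, $n-1$ queries of size 1 suffice.

Hu, Hwang, and Wang (1981) showed that one can do better if $k<n/3$, and they conjectured that one cannot if $n/3\le k<n$. Du and Hwang (1982) confirmed this for $k \ge 8n/21$, and Riccio and Colbourn (2000) confirmed it asymptotically for $k/n>1-\log_3 2\approx 0.369$. Fischer, Klasner, and Wegener (1999) reached the conjectured cut-off point $1/3$ for queries of at most two objects. This is their main theorem, and theirs is the only proof of it that we know. Their adversary has six cases and is analyzed with six parameters. The analysis follows a potential along the paths of a five-node graph and then examines the possible final positions.

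Our proof of the lower bound needs no potential and no induction, and there is only one kind of final position. It owes two ideas to earlier work. The first is to keep disjoint positive sets and to settle each of them when a later query touches it. Our *blocks* are, in this respect, the bound objects of Fischer, Klasner, and Wegener. The second is to collect two queries per essential object first and to estimate the remaining problem afterwards. This is the pattern of the recursive lower bounds for unrestricted queries which originate with Hu, Hwang, and Wang (1981), see also the monograph of Du and Hwang (2000). What we add is a rule for opening blocks which makes a direct count possible. No result of these papers is used in our proofs.

Section 2 contains the upper bound and Section 3 the adversary. In Section 4 we observe that the two bounds meet, which gives the cut-off point. Larger queries are treated in Section 5.

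## 2. THE LEARNING STRATEGY

The bound of this section is due to Fischer, Klasner, and Wegener (1999). We use their algorithm with a different stopping rule, which allows a plain induction.

**Algorithm 1:** Here $n$ and $k$ refer to the objects which have not yet been removed.

a) If $k=0$ or $k=n$, stop.

b) If $k=n-1$, test $k$ objects individually and stop.

c) Otherwise, ask a pair $\{x,y\}$. If the answer is 0, remove both objects. If it is 1, ask $\{x\}$. This shows that $x$ is essential or that $y$ is essential. Remove that one object. Return to a).

**Theorem 1:** If $1\le k\le n$, Algorithm 1 asks at most $u(n,k):=2k-1+\lfloor (n-k)/2\rfloor$ queries.

**Proof:** We use induction on $n$. If $n-k\le1$, at most $k\le u(n,k)$ queries are asked. Let $n-k\ge2$. If the first answer is 0, the total is at most $1+u(n-2,k)=u(n,k)$. If it is 1, the total is $2\le u(n,1)$ for $k=1$, and at most $2+u(n-1,k-1)=u(n,k)$ for $k\ge2$. $\square$

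## 3. THE ADVERSARY STRATEGY

The adversary never clears all $n-k$ non-essential objects early, so the learner cannot finish by elimination. Subject to this, it tries to make each of the first $k-1$ essential objects cost two queries. Only $l=2$ is needed for the cut-off point, but the proof is the same for every $l$.

**Theorem 2:** Let $1\le k\le n-1$. If each query contains at most $l$ objects, the worst case number of queries is at least
$$\min\left\{\,n-1,\ \ 2k-1+\left\lceil \frac{n-k-1}{l}\right\rceil\right\}.$$

**Proof:** The adversary keeps a set $Z$ of objects declared non-essential and a family of sets called *blocks*. Let $b$ be the current number of blocks. Initially $Z=\emptyset$ and $b=0$. For a query $Q$, let $R:=Q\setminus Z$.

**Case 1** $Q$ meets a block.

> Answer 1. Choose one such block and shrink it to a single one of its objects that lies in $Q$.

**Case 2** $Q$ meets no block, and at least one of the following holds:

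> (A) $b<k-1$ and $|R|\ge2$,
>
> (B) $b<k$ and $|Z|+|R|\ge n-k$.
>
> Answer 1. Open $R$ as a new block.

**Case 3** Otherwise.

> Answer 0. Add $R$ to $Z$.

Clearly $b\le k$, and the blocks are disjoint from each other and from $Z$. By (B), we have $|Z|<n-k$ as long as $b<k$. In particular, no block is empty.

*The learner can stop only when there are $k$ blocks, all of size 1.* Each query answered by 1 contains a block, and each query answered by 0 is contained in $Z$. Hence we obtain a consistent $k$-set by taking one object from each block and adding any $k-b$ of the other $n-|Z|-b$ objects outside $Z$. If $b<k$, then $n-|Z|-b>k-b>0$, so there are at least two such sets. If $b=k$, there is at least one, and there are at least two unless all blocks have size 1. This proves the claim and shows that the answers are always consistent.

Now let the learner stop after $q$ queries. Each of the $k$ blocks has cost the query which opened it. A block opened with at least two objects has also cost a second query, which shrank it. All these queries are different and were answered by 1.

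Suppose that one of the first $k-1$ blocks was opened with a single object. This was due to (B), so $|Z|\ge n-k-1$ at that moment. Until then $b<k-1$, so by (A) each answer 0 had added at most one object to $Z$. Thus there were at least $n-k-1$ answers 0, and
$$q\ge (n-k-1)+k=n-1.$$

Otherwise, the first $k-1$ blocks have cost two queries each. Consider the moment when the last block $R$ was opened, necessarily due to (B). Let $s$ be the number of answers 0 until then, increased by 1 if $|R|\ge2$. Then
$$q\ge 2(k-1)+1+s \qquad\text{and}\qquad n-k\le |Z|+|R|\le ls+1 .$$
Hence $q\ge 2k-1+\lceil (n-k-1)/l\rceil$. $\square$

## 4. THE CUT-OFF POINT FOR QUERIES OF AT MOST TWO OBJECTS

Part ii) of the next theorem is the main theorem (Theorem 3) of Fischer, Klasner, and Wegener. Part i) adds that their upper bound is exact for $1\le k<n/3$.

**Theorem 3:** Let each query contain at most two objects.

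i) For $1\le k\le n-1$, the optimal worst case number of queries is $\min\{n-1,\ 2k-1+\lfloor (n-k)/2\rfloor\}$.

ii) The cut-off point is $1/3$: the learner needs $n-1$ queries iff $n/3\le k\le n-1$.

**Proof:** i) Individual testing and Theorem 1 give the upper bound. Theorem 2 with $l=2$ gives the lower bound, since $\lceil (n-k-1)/2\rceil=\lfloor (n-k)/2\rfloor$.

ii) If $k=0$ or $k=n$, no query is needed. Otherwise, the minimum in i) equals $n-1$ iff $\lfloor (n-k)/2\rfloor\ge n-2k$. As $n-2k$ is an integer, this means $n-k\ge 2(n-2k)$, that is, $k\ge n/3$. $\square$

## 5. LARGER QUERIES

Theorem 2 also contains the other two lower bounds of Fischer, Klasner, and Wegener (their Theorems 4 and 2). For the first of them, their report gives a proof sketch.

**Theorem 4:** Let $k\le n-1$. The learner needs $n-1$ queries in each of the following situations.

i) Each query contains at most $l$ objects, where $l\ge2$, and $k\ge\frac{l-1}{2l-1}\,n$.

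ii) The queries are arbitrary, and $k\ge\lfloor n/2\rfloor$.

**Proof:** In both situations $k\ge1$. We check that the second term in Theorem 2 is at least $n-1$.

i) The assumption can be written as $n-k\ge l(n-2k)$. Since $l\ge 2$, it gives $\lceil (n-k-1)/l\rceil\ge n-2k$.

ii) Take $l=n$. If $k=n-1$, the term equals $2k-1\ge n-1$. If $k<n-1$, it equals $2k\ge n-1$. $\square$

## 6. DISCUSSION

The adversary of Fischer, Klasner, and Wegener steers the density of essential objects in the remaining problem towards $1/3$ and holds it there. For this it has to alternate between the answers 1 and 0 on new pairs, and the potential controls the alternation. Our proof shows that this balance is unnecessary. The adversary may open $k-1$ blocks as early as it can and delay the last one as long as it can. Its rules mention neither $1/3$ nor $l$, and the cut-off point appears only when the two terms of Theorem 2 are compared.

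The argument does not settle the conjecture for unrestricted queries. While the adversary waits for the last block, one answer 0 may clear $l$ objects. This estimate is tight for $l=2$. For $l\ge3$ it is too crude, and the range in Theorem 4 i) is then already covered by the result of Du and Hwang (1982).

## REFERENCES

[1] Dorfman, R. (1943). The detection of defective members of large populations. Ann. Math. Stat. 14, 436–440.

[2] Du, D.-Z. and Hwang, F.K. (1982). Minimizing a combinatorial function. SIAM J. Alg. Disc. Meth. 3, 523–528.

[3] Du, D.-Z. and Hwang, F.K. (2000). Combinatorial Group Testing and Its Applications, 2nd edition. World Scientific.

[4] Fischer, P., Klasner, N., and Wegener, I. (1999). On the cut-off point for combinatorial group testing. Discrete Appl. Math. 91, 83–92. Theorem numbers and descriptions of proofs refer to the report version, Forschungsbericht Nr. 649, Univ. Dortmund, 1997.

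[5] Hu, M.C., Hwang, F.K., and Wang, J.K. (1981). A boundary problem for group testing. SIAM J. Alg. Disc. Meth. 2, 81–87.

[6] Riccio, L. and Colbourn, C.J. (2000). Sharper bounds in adaptive group testing. Taiwanese J. Math. 4, 669–673.

[7] Ungar, P. (1960). The cut-off point for group testing. Commun. Pure Appl. Math. 13, 49–54.
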